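# Bootstrap Ensembles and the KL Divergence: A Short Proof of the Corrected Descent Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milios, Michiardi and Filippone give conditions under which a gradient step moves a bootstrap ensemble towards the Bayesian posterior. Their main result, the criterion for a Gaussian prior and likelihood (their Theorem 2), is false as stated, already for a linear model with one parameter. We give a short proof of their general criterion (their Theorem 1), and deduce in a few lines a corrected Gaussian criterion that is necessary and sufficient. We also examine the conclusions they draw about training. For linear models, the divergence from the posterior indeed never increases, even with finite step sizes. For their two-unit ReLU network, training can triple it.

## 1 Introduction

A bootstrap ensemble fits many copies of a model, each with its own noisy labels and its own randomly centred prior. In linear regression the fitted parameters are exact posterior samples. Milios, Michiardi and Filippone [1] ask whether, for nonlinear models, each gradient step at least reduces the Kullback–Leibler (KL) divergence from the posterior.

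They state two theorems. The first is a general condition for the derivative of the divergence to be non-positive. The second specializes it to Gaussian models, and is the basis of their guarantee for linear models and ReLU networks.

**The second theorem cannot be proved at its stated strength, because it is false.** Its proof uses a variance identity with the wrong sign, and Section 4.3 gives a counterexample to the statement itself. We prove the following instead.

- **The general criterion holds**, for arbitrary approximating distributions and under the regularity that [1] uses implicitly (Theorem 1). The proof follows the motion of the posterior under the step, without inverting the step or expanding a determinant.
- **The Gaussian criterion holds once a missing positive term is restored**, and it is then an equivalence (Theorem 2). The derivative is affine in the perturbation, so averaging it amounts to setting the perturbation to zero.
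- **The guarantee about training is true for linear models** (Proposition 1) **and false for networks** (Theorem 3). These two results concern the actual iterates, and Theorems 1 and 2 do not depend on them.

## 2 Related work

The derivative formula behind Theorem 1 is due to Liu and Wang [3]. Its usual proof, which [1] follows, changes variables and differentiates a log-determinant. That proof is already short, so our saving at this stage is modest. Our argument applies the idea of Yau's relative entropy method [4]: the growth of a divergence is bounded by the failure of the reference measure to be invariant. The larger saving is in the passage to Gaussian models, where a few lines replace Appendix C of [1].

Exactness of perturbed optimization at convergence is well known for linear models [5, 6, 7]. Proposition 1 extends that covariance calculation to the intermediate iterates. In inverse problems the scheme is called randomized maximum likelihood, and it is known to be biased for nonlinear models [8]. Bias alone does not contradict [1], which claims only that training does no harm. Theorem 3 contradicts that weaker claim.

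A shorter workshop version of [1] appeared as [2]. Our numbering and comments refer to the arXiv text [1], of which we know no published correction.

## 3 Bootstrap ensembles

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ be the data, and write $f_i(\theta)=f(x_i;\theta)$ for $\theta\in\mathbb R^m$. We write $p$ for the joint density $p(\mathcal D,\theta)$ and $\pi\propto p$ for the posterior. The Laplacian $\Delta$ is the trace of the Hessian in $\theta$. With noise variance $\sigma^2$ and prior $\mathcal N(0,\alpha^2I_m)$,

$$
\log p=-\sum_i\frac{(f_i-y_i)^2}{2\sigma^2}-\frac{\|\theta\|^2}{2\alpha^2}+\text{const}. \tag{1}
$$

**Perturbed models.** A perturbation $\xi=(\eta,\tilde\theta)$ consists of independent vectors $\eta\sim\mathcal N(0,\sigma^2I_n)$ and $\tilde\theta\sim\mathcal N(0,\alpha^2I_m)$. The perturbed density $\tilde p$ has labels $\tilde y=y+\eta$ and prior mean $\tilde\theta$. Its log-gradient is

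$$
v_\xi=\nabla\log\tilde p=\nabla\log p+\frac1{\sigma^2}\sum_i\eta_i\nabla f_i+\frac{\tilde\theta}{\alpha^2}. \tag{2}
$$

In Algorithm 1 of [1], each particle draws $\xi$ once and iterates

$$
\theta_0=\tilde\theta,\qquad\theta_{k+1}=\theta_k+h\,v_\xi(\theta_k). \tag{3}
$$

We denote the law of $\theta_k$ by $q_k$, so $q_0$ is the prior.

The theorems of [1] concern one step from an arbitrary law $q$, with $\theta\sim q$ *independent* of $\xi$. The iterates (3) do depend on $\xi$. We therefore treat the two settings separately.

**Two standard inequalities.** The data processing inequality [9] says that applying one measurable map to two distributions cannot increase their KL divergence. Equality holds if the map is one-to-one. The Donsker–Varadhan inequality [10], used only for Theorem 3, says that

$$
\mathrm{KL}[q\|\pi]\ge \mathrm E_q u-\log\mathrm E_\pi e^{u}\qquad\text{for all bounded measurable }u. \tag{4}
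$$

## 4 Analysis of the perturbed step

We start with linear models, where the iteration can be solved. We then treat a single step in a general model, and finally in a Gaussian one.

### 4.1 Linear models

Let $f_i(\theta)=\phi_i^\top\theta$, and let $\Phi$ have columns $\phi_i$. Then $\pi=\mathcal N(\mu,A^{-1})$, where $A=\sigma^{-2}\Phi\Phi^\top+\alpha^{-2}I_m$ and $\mu=\sigma^{-2}A^{-1}\Phi y$.

**Proposition 1.** *If $0<h\le2/\lambda_{\max}(A)$, then $\mathrm{KL}[q_k\|\pi]$ is non-increasing in $k$.*

*Proof.* We have $v_\xi(\theta)=A(w-\theta)$ with $w=\mu+A^{-1}(\sigma^{-2}\Phi\eta+\alpha^{-2}\tilde\theta)$. Hence

$$
\theta_k=w+(I_m-hA)^k(\tilde\theta-w).
$$

Since $\mathrm{Cov}(w)=\mathrm{Cov}(\tilde\theta,w)=A^{-1}$, the jointly Gaussian vectors $w\sim\pi$ and $\tilde\theta-w\sim\mathcal N(-\mu,\alpha^2I_m-A^{-1})$ are independent. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_j$. Put $c_j=\alpha^2a_j-1\ge0$ and $r_j=(1-ha_j)^{2k}$. The formula for the divergence between Gaussians gives

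$$
\mathrm{KL}[q_k\|\pi]=\frac12\sum_j\Big(a_j\mu_j^2r_j+c_jr_j-\log(1+c_jr_j)\Big).
$$

Each summand is non-decreasing in $r_j\ge0$, and $r_j$ is non-increasing in $k$. ∎

### 4.2 The derivative of the KL divergence

Here $\pi\propto p$ is any positive $C^1$ density, and $q$ is any distribution with $\mathrm{KL}[q\|\pi]<\infty$. Let $v$ be a $C^1$ vector field and $\tau(\theta)=\theta+hv(\theta)$. Write $q_\tau$ and $\pi_\tau$ for the images of $q$ and $\pi$ under $\tau$. As in [1], put

$$
\delta_h=\mathrm{KL}[q_\tau\|\pi]-\mathrm{KL}[q\|\pi],\qquad\nabla_\tau\mathrm{KL}=\lim_{h\to0}\delta_h/h .
$$

We make two regularity assumptions.

- **(R1)** The density of $\pi_\tau$ is $\pi+h\dot\pi+o(h)$, locally uniformly, for some continuous function $\dot\pi$.
- **(R2)** The expectations $\mathrm E_q\log\frac{\pi_\tau}{\pi}(\tau(\theta))$ and $\mathrm E_\pi\psi(\tau(\theta))$, for $\psi\in C_c^\infty$, can be differentiated under the integral sign at $h=0$.

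The calculation in [1] implicitly takes $\tau$ to be a diffeomorphism for small $|h|$, and exchanges a limit with $\mathrm E_q$. Those assumptions imply (R1) and (R2), so no generality is lost (Appendix A).

**Theorem 1.** *Assume (R1) and (R2), and let*

$$
D=-\mathrm E_q\big[\nabla\log p^\top v+\operatorname{div}v\big]. \tag{5}
$$

*Then $\delta_h\le hD+o(h)$. If $\nabla_\tau\mathrm{KL}$ exists, as it does when $\tau$ is one-to-one for small $|h|$, it equals $D$. In particular, for $v=\nabla\log\tilde p$ it is non-positive if and only if*

$$
\mathrm E_q[\nabla\log p^\top\nabla\log\tilde p]\ge-\mathrm E_q[\Delta\log\tilde p].
$$

*Proof.* For every test function $\psi$ we have $\int\psi\dot\pi=\mathrm E_\pi[\nabla\psi^\top v]$, so $\dot\pi=-\operatorname{div}(\pi v)$ and $\mathrm E_q[\dot\pi/\pi]=D$. By data processing,

$$
\mathrm{KL}[q_\tau\|\pi]=\mathrm{KL}[q_\tau\|\pi_\tau]+\mathrm E_q\log\frac{\pi_\tau}{\pi}(\tau(\theta))\le\mathrm{KL}[q\|\pi]+h\,\mathrm E_q[\dot\pi/\pi]+o(h),
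$$

with equality if $\tau$ is one-to-one. Dividing by $h>0$ and by $h<0$ identifies the limit. ∎

### 4.3 The Gaussian case

Return to the model (1), with $f_i\in C^2$ and with $\theta\sim q$ independent of $\xi$. Assume that the following quantities are finite:

$$
N=\mathrm E_{q,\xi}\|\nabla\log\tilde p\|^2,\qquad
R=\mathrm E_q\sum_i\frac{f_i-y_i}{\sigma^2}\,\Delta f_i,\qquad
G=\mathrm E_q\sum_i\frac{\|\nabla f_i\|^2}{\sigma^2}+\frac m{\alpha^2}.
$$

Theorem 2 of [1] asserts that $N\ge R$ makes the derivative, averaged over $\xi$, non-positive. The true threshold is higher by $2G$, which is always positive.

**Theorem 2.** *Let $D(\xi)$ be the derivative (5) along $v_\xi$, assumed defined for each $\xi$. Then*

$$
\mathrm E_\xi D(\xi)=R+2G-N .
$$

*Thus the averaged derivative is non-positive if and only if $N\ge R+2G$.*

*Proof.* By (2) and (5), $D(\xi)$ is affine in the centred vector $\xi$. Therefore

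$$
\mathrm E_\xi D(\xi)=D(0)=-\mathrm E_q\|\nabla\log p\|^2-\mathrm E_q\Delta\log p. \tag{6}
$$

Taking second moments in (2) gives $\mathrm E_q\|\nabla\log p\|^2=N-G$. Taking the Laplacian of (1) gives $\mathrm E_q\Delta\log p=-G-R$. ∎

So $N\ge R$ is a necessary condition for descent, and it is equivalent only to $\mathrm E_\xi D\le2G$. The discrepancy comes from Lemma 1 of [1], which gives $N+G$ in place of $N-G$. Its proof discards the cross terms between the perturbation and $\nabla\log\tilde p$. These do not have mean zero, because $\nabla\log\tilde p$ contains the perturbation.

**Example – Theorem 2 of [1] is false.** Take $f(x;\theta)=\theta x$ with $\theta\in\mathbb R$, the single observation $(x,y)=(1,0)$, and $\sigma^2=\alpha^2=2$. Then

$$
\pi=\mathcal N(0,1),\qquad v_\xi(\theta)=-\theta+\zeta,\qquad\zeta=(\eta+\tilde\theta)/2\sim\mathcal N(0,1).
$$

Let $q=\mathcal N(0,c)$ with $0<c<1$. The hypothesis of [1] holds strictly, since $N=1+c$ and $R=0$. For each fixed perturbation, $q_\tau=\mathcal N(h\zeta,(1-h)^2c)$, so

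$$
\mathrm{KL}[q_\tau\|\pi]=\tfrac12\Big((1-h)^2c+h^2\zeta^2-1-\log\big((1-h)^2c\big)\Big).
$$

The derivative at $h=0$ is $1-c>0$, for every perturbation.

Other readings of the statement fail on the same example. If the perturbations are mixed before the divergence is taken, the new law is $\mathcal N(0,(1-h)^2c+h^2)$, and the derivative is again $1-c$. The printed statement in [1] centres $\tilde y$ at $f(x;\theta)$, although its proof centres it at $y$. Taken literally, this gives the law $\mathcal N(0,(1-h/2)^2c+h^2)$ and the derivative $(1-c)/2>0$.

**Remarks on models with zero Hessian trace.** The criterion of [1] fails for *every* $C^2$ model with $\Delta f_i=0$, on every dataset. Indeed, $p$ is continuous and vanishes at infinity, so it has a maximizer $\theta_*$. At that point $\nabla\log p=0$ and $-\Delta\log p\ge m/\alpha^2$. If $q$ is uniform on a small ball about $\theta_*$, then (6) is positive, although $N\ge0=R$. Appendix A justifies the differentiation for such $q$.

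**Example – Two small networks.** In view of Proposition 1, one might hope that $\Delta f_i=0$ still guarantees descent along the actual iteration (3). Consider the models

$$
\text{(a)}\quad f(x;w)=w_1w_2w_3\,x,\qquad\qquad\text{(b)}\quad f(x;w)=\mathrm{ReLU}(w_1x)+\mathrm{ReLU}(w_2x),
$$

where the $w_j$ are the coordinates of $\theta$. The first is smooth and has zero Laplacian. The second is the toy network of [1], and has zero Laplacian almost everywhere. Any fixed value may be used for $\mathrm{ReLU}'(0)$.

**Theorem 3.** *In either model, let $\alpha=\sigma=1$ and $\mathcal D=\{(\varepsilon,1)\}$. If $\varepsilon>0$ is small enough, then $0<\mathrm{KL}[q_0\|\pi]<\infty$ and*

$$
\mathrm{KL}[q_k\|\pi]\ge3\,\mathrm{KL}[q_0\|\pi]\qquad\text{for all }h\in(0,1]\text{ and all }k\ge3/h .
$$

The proof is in Appendix B. Informally, in (a) training displaces the prior three times as far as Bayes' rule does. In (b) it moves particles away from the kink on one side only, which opens a gap that the posterior does not have.

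## 5 Conclusions

The general descent criterion of [1] follows from data processing, and its Gaussian form follows by setting the perturbation to zero. The resulting condition is $N\ge R+2G$, which cannot be weakened to the published $N\ge R$.

Equation (6) also shows that a perturbation independent of the particle has no average effect at first order. The success of the ensemble on linear models comes from the dependence between a particle and its own perturbation. By Theorem 3, that success does not extend to all models with zero Hessian trace. These results do not call the experiments of [1] into question, but they leave their explanation open.

## Appendix A. Regularity assumptions

This appendix compares our hypotheses with those implicit in [1]. If $\tau$ is a diffeomorphism for all small $|h|$ and $v=\nabla\log\tilde p$, then $I_m+h\operatorname{Hess}\log\tilde p$ is never singular for those $h$. The eigenvalues of the symmetric Hessian are then bounded, so $v$ is Lipschitz.

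Now let $v$ be any Lipschitz $C^1$ field. For small $|h|$, the map $\tau$ is a diffeomorphism and

$$
\pi_\tau(\tau(\theta))=\pi(\theta)/\det(I_m+h\nabla v(\theta)).
$$

This expression and $\pi(\tau(\theta))$ agree at $h=0$, and both have $h$-derivatives that are continuous in $(h,\theta)$. Since $\tau^{-1}$ tends to the identity locally uniformly, (R1) follows.

The functions $\psi\circ\tau$ are supported in a common compact set, which gives the second part of (R2). The integrand in the first part is exactly the integrand of $\delta_h$ in [1], so that part is the exchange of limit and expectation made there.

This exchange is automatic when $q$ has compact support. In that case $v$ need not be Lipschitz: multiplying it by a smooth cutoff equal to $1$ near the support changes neither $q_\tau$ nor $D$.

## Appendix B. Proof of Theorem 3

In both models, $f(\varepsilon;\theta)=\varepsilon g(\theta)$ with $g=f(1;\cdot)$. Both $g$ and $\nabla g$ grow at most polynomially, and $\nabla g$ is continuous at almost every point. Write $\gamma=q_0=\mathcal N(0,I_m)$ and $s=1-(1-h)^k$.

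**Lemma 1.** *Let $\psi\in C^1$ be bounded, with bounded gradient. As $\varepsilon\downarrow0$, uniformly in $h\in(0,1]$ and $k\ge1$,*

$$
\mathrm{KL}[q_0\|\pi]=\tfrac12\varepsilon^2\,\mathrm{Var}_\gamma\, g+o(\varepsilon^2),\qquad
\mathrm{KL}[q_k\|\pi]-\mathrm{KL}[q_0\|\pi]\ge\varepsilon^2J_s(\psi)-o(\varepsilon^2),
$$

*where $J_s(\psi)=s\,\mathrm E_\gamma[\nabla\psi^\top\nabla g]-\frac12\mathrm{Var}_\gamma(g+\psi)$.*

*Proof.* The posterior is proportional to $e^\ell\gamma$, where $\ell=\varepsilon g-\varepsilon^2g^2/2\le1/2$. The function $\ell+\varepsilon\psi$ is bounded above uniformly in $\varepsilon\le1$, and is $O(\varepsilon)$ in $L^3(\gamma)$. Taylor's formula therefore gives

$$
\Lambda(\psi):=\log\mathrm E_\gamma e^{\ell+\varepsilon\psi}=\mathrm E_\gamma[\ell+\varepsilon\psi]+\tfrac12\varepsilon^2\,\mathrm{Var}_\gamma(g+\psi)+O(\varepsilon^3).
$$

The first claim follows because $\mathrm{KL}[q_0\|\pi]=\Lambda(0)-\mathrm E_\gamma\ell$. By (4), $\mathrm{KL}[q_k\|\pi]\ge\varepsilon\mathrm E_{q_k}\psi-\Lambda(\psi)+\Lambda(0)$. For the second claim it thus suffices to show that, uniformly in $h$ and $k$,

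$$
\mathrm E_{q_k}\psi-\mathrm E_\gamma\psi=\varepsilon s\,\mathrm E_\gamma[\nabla\psi^\top\nabla g]+o(\varepsilon). \tag{7}
$$

Put $F_\varepsilon=(\tilde y-\varepsilon g)\nabla g$, where $\tilde y\sim\mathcal N(1,1)$ is independent of $\tilde\theta$. Iteration (3) gives

$$
\theta_k-\tilde\theta=\varepsilon\sum_{j<k}h(1-h)^{k-1-j}F_\varepsilon(\theta_j). \tag{8}
$$

The weights are non-negative and sum to $s\le1$. Choose a polynomial $M$ in $|\tilde y|$ and $\|\tilde\theta\|$ that bounds $\|F_\varepsilon\|$ on the closed unit ball about $\tilde\theta$, for all $\varepsilon\in[0,1]$. When $\varepsilon M\le1$, induction in (8) gives $\|\theta_j-\tilde\theta\|\le\varepsilon M$ for all $j$.

Now let $\varepsilon\to0$ along any sequence, with $h$ and $k$ varying arbitrarily. Almost surely $\nabla g$ is continuous at $\tilde\theta$, and then (8) yields $\theta_k=\tilde\theta+\varepsilon s\,\tilde y\,\nabla g(\tilde\theta)+o(\varepsilon)$. Hence

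$$
\frac{\psi(\theta_k)-\psi(\tilde\theta)}{\varepsilon}-s\,\tilde y\,\nabla\psi(\tilde\theta)^\top\nabla g(\tilde\theta)\longrightarrow0\quad\text{almost surely}.
$$

In absolute value, the quotient is at most $M\sup\|\nabla\psi\|$ when $\varepsilon M\le1$, and at most $2M\sup|\psi|$ otherwise. The other term is at most $M\sup\|\nabla\psi\|$. Since $M$ is integrable and $\mathrm E\tilde y=1$, dominated convergence proves (7). ∎

*Proof of Theorem 3.* If $kh\ge3$, then $s\ge1-e^{-3}>0.95$. Also $\mathrm{Var}_\gamma\, g>0$. By Lemma 1, it is enough to find one $\psi$ with $J_s(\psi)>\mathrm{Var}_\gamma\, g$ for all $s\in[0.95,1]$.

(a) Here $\mathrm{Var}_\gamma\, g=1$ and $\mathrm E_\gamma\|\nabla g\|^2=3$. Take $\psi(\theta)=2g(\theta)\chi(\theta/b)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. As $b\to\infty$, uniformly in $s$,

$$
J_s(\psi)\to6s-\tfrac92\ge1.2>1 .
$$

(b) Take $\psi=-\lambda e^{-bw_1^2/2}$ with $\lambda,b>0$. Then

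$$
\mathrm E_\gamma[\nabla\psi^\top\nabla g]=\frac{\lambda b}{\sqrt{2\pi}}\int_0^\infty te^{-(b+1)t^2/2}\,dt=\frac{\lambda b}{(b+1)\sqrt{2\pi}},
$$

where $\sqrt{2\pi}$ is the usual Gaussian constant. As $b\to\infty$, $\psi\to0$ in $L^2(\gamma)$, so $J_s(\psi)\to s\lambda/\sqrt{2\pi}-\frac12\mathrm{Var}_\gamma\, g$, uniformly in $s$. Choose $\lambda$ large, and then $b$ large. ∎
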